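# On the Hadamard Well-Posedness of Monotone Polynomial Variational Inequalities: Optimal Exponents and an Inverse Mapping Theorem

Claude

*Autonomous unpublished manuscript*

We determine the optimal Hölder exponents in the local error bounds for solvable variational inequalities over polyhedra in $\mathbf R^n$ whose operator is a polynomial of degree at most $d$, monotone on the constraint set. They are $1/\Theta$ for approximate solutions and $1/(\Theta-1)$ for the natural residual, where $\Theta=(d+1)d^{(n-1)/2}$ for odd $n$ and $\Theta=2d^{n/2}$ for even $n$. If the operator is monotone on the whole space, the exponents improve to $1/(d+1)$ and $1/d$. For such operators, Hadamard well-posedness over polyhedra holds with these rates in every Banach space, provided the solution is unique and the problem remains solvable for small right-hand sides. In particular, every continuous monotone polynomial from a Banach space onto its dual is a homeomorphism.

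## 1. Introduction

A problem is well-posed in the sense of Hadamard if it has exactly one solution and this solution depends continuously on the data. Tykhonov [1] asked instead that approximate solutions converge, and Lucchetti and Patrone [2] carried his notion over to variational inequalities. Li and Xia [3] and Ceng et al. [4] connected the two points of view for mixed variational inequalities, through the diameter of a set $\Omega(\epsilon)$ of approximate solutions.

Theorem 4 of [4] asserts that, for monotone problems, unique solvability already implies Hadamard well-posedness. Its proof needs norm compactness of bounded sets, and the assertion fails in $\ell^2$ (Example 1 below). In finite dimensions the argument gives no rate. Two questions therefore remain: when does solvability force stability, and how stable is the solution?

For affine operators there are classical answers: Banach's inverse mapping theorem, Robinson's Lipschitz error bound [5], and the square-root bound of Mangasarian and Shiau [6]. For polynomial data in $\mathbf R^n$, Hölder stability was studied in [7–9] without a monotonicity assumption. The explicit exponents in [8, 9] are built on the number $D(3D-3)^{N-1}$ of D'Acunto and Kurdyka [10], where $D$ and $N$ are the degree and the number of variables of an auxiliary polynomial. In [9], $N$ exceeds $n^2$. Better exponents are known for convex polynomial inequalities [11, 12], but a monotone operator need not have a potential. To our knowledge, the optimal exponent for monotone problems of degree $d\ge2$ has not been determined.

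Put
$$
\Theta(n)=\begin{cases}(d+1)\,d^{(n-1)/2},&n\text{ odd},\\ 2\,d^{n/2},&n\text{ even}.\end{cases}\tag{1}
$$
Let $F$ be a polynomial of degree at most $d$ that is monotone on $K\subset\mathbf R^n$, and suppose that the variational inequality is solvable. We prove error bounds on bounded sets with the following exponents.

| Assumptions | Exponent for $\Omega(\epsilon)$ | Exponent for the residual |
|---|---|---|
| $K$ a polyhedron | $1/\Theta(n)$ | $1/(\Theta(n)-1)$ |
| $K$ a polyhedron, $F$ monotone on $\mathbf R^n$ | $1/(d+1)$ | $1/d$ |
| Convex polynomial constraints of degree at most $d$, Slater's condition, unique solution | $1/((d+1)d^{n-1})$ | $1/((d+1)d^{n-1}-1)$ |

The first and third rows are optimal for all $n$ and $d$. The second is optimal for all $n$ and odd $d$. For polyhedra and everywhere monotone polynomials, we also prove a corrected form of [4, Theorem 4] in arbitrary Banach spaces: uniqueness, together with solvability for small right-hand sides, implies Hadamard well-posedness.

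The main step in finite dimensions is to show that approximate solutions concentrate near a subspace on which the variational inequality becomes a system of convex inequalities. We find this subspace by means of weighted coordinates, in the spirit of Schulz's work on convex functions of finite type [13]. The convex system is treated by facial reduction [14]; compare Wang and Pang [15] for $d=2$. Our extremal examples adapt the familiar chains of powers used in [12, 16].

## 2. Preliminaries

Let $X$ be a real Banach space and $K\subset X$ a nonempty closed convex set. Throughout, $F:X\to X^*$ is a continuous polynomial of degree at most $d$, where $d\ge1$. Thus $F$ is a sum of maps $x\mapsto M_j(x,\dots,x)$ with $0\le j\le d$ and $M_j$ bounded and $j$-linear. It is *monotone on* $K$ if $\langle Fx-Fy,x-y\rangle\ge0$ for $x,y\in K$. A *polyhedron* is a set defined by finitely many continuous affine equations and weak inequalities. We consider
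$$
\mathrm{VI}(F,K):\quad\text{find }x\in K\text{ such that }\langle Fx,x-y\rangle\le0\quad\forall y\in K,
$$
and denote its solution set by $S$. If $F$ is monotone on $K$, Minty's lemma gives
$$
S=\{x\in K:\langle Fy,x-y\rangle\le0\ \ \forall y\in K\},\tag{2}
$$
so $S$ is convex. For $\epsilon\ge0$, let
$$
\Omega(\epsilon)=\{x\in X:\operatorname{dist}(x,K)\le\epsilon,\ \ \langle Fx,x-y\rangle\le\epsilon(1+\|x-y\|)\ \ \forall y\in K\}.
$$

*Definition 1.* $\mathrm{VI}(F,K)$ is *strongly Hadamard well-posed* if it has a unique solution $x^*$ and $\sup_{x\in\Omega(\epsilon)}\|x-x^*\|\to0$ as $\epsilon\to0$.

This controls perturbations of all the data. Let $K'\supset K$ be within Hausdorff distance $\rho$ of $K$, and let $\|f\|\le\rho$ and $\sup|\phi|\le\rho$. Every $x\in K'$ satisfying
$$
\langle Fx-f,x-y\rangle+\phi(x)-\phi(y)\le\rho\quad\forall y\in K'
$$
belongs to $\Omega(3\rho)$. Hence Definition 1 implies both the Hadamard and the Levitin–Polyak well-posedness of [4].

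The letters $C,c$ denote positive constants that may change from line to line. They may depend on the problem and on a specified bounded set. We use four standard facts.

**(F1)** If a polynomial $\psi$ of degree at most $d$ is bounded by $M$ on $[0,1]$, its coefficients are bounded by $C_dM$. In particular, $|\psi(t)|\le CM|t|^d$ for $|t|\ge1$. Consequently, if a scalar polynomial of degree at most $d$ on $X$ is bounded by $M$ on the unit ball, its homogeneous parts and its derivative are bounded there by $CM$.

**(F2)** (Hoffman [17].) The distance to a nonempty polyhedron in $\mathbf R^n$ is at most a constant times the largest violation of its defining constraints.

**(F3)** (Robinson [5].) Let $M$ be a set-valued map between Euclidean spaces whose graph is a finite union of polyhedra, with $M^{-1}(0)\ne\emptyset$. Then $\operatorname{dist}(x,M^{-1}(0))\le C\|u\|$ whenever $u\in M(x)$ and $\|u\|$ is small enough.

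**(F4)** (See [18, Chapter 1].) Sets defined from semialgebraic sets by first-order formulas are semialgebraic. Near $0^+$, a semialgebraic function of one variable either vanishes identically or is asymptotic to $a\epsilon^v$, with $a\neq0$ and $v$ rational.

A convex polynomial that is affine on a segment is affine on every parallel line; see, e.g., [19]. Our first lemma is a quantitative analogue for monotone operators.

**Lemma 1.** *Let $F$ be monotone on $X$. Write $Fy=F0+Ay+Hy$, where $A=F'(0)$, and set*
$$
\sigma(h)=\langle Fh-F0,h\rangle,\qquad q(h)=\langle Ah,h\rangle^{1/2}+\sup_{\|y\|\le1}|\langle Hy,h\rangle|.
$$
*Then $q$ is a continuous seminorm, and:*

(i) *$q(h)+\|Hh\|\le C\sigma(h)^{1/(d+1)}$ for $\|h\|\le1$;*

(ii) *$\sigma(h)=0$ if and only if $q(h)=0$, and in that case $F(y+h)=Fy+Ah$ for all $y\in X$.*

*Proof.* We may assume $F0=0$. By monotonicity, the symmetric forms
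$$
b_y(h,w)=\langle F'(y)h,w\rangle+\langle F'(y)w,h\rangle
$$
are positive semidefinite. Hence $q$ is a continuous seminorm, and the Cauchy–Schwarz inequality gives
$$
|\langle Ah,w\rangle+\langle Aw,h\rangle|\le Cq(h)\|w\|.\tag{3}
$$

(i) Write $\sigma=\sigma(h)$; we may assume $\sigma\le1$. The polynomial $\psi(t)=\langle F(th),h\rangle$ is nondecreasing, with $\psi(0)=0$ and $\psi(1)=\sigma$. By (F1),
$$
0\le\psi'\le C\sigma\ \text{ on }[0,1],\qquad |\psi(\pm t)|\le C\sigma t^d\ \text{ for }t\ge1.\tag{4}
$$
In particular, $\langle Ah,h\rangle\le C\sigma$.

Fix $t\ge1$ and put $u_\pm=F(\pm th)/t$. For $\|y\|\le1$, monotonicity between $y$ and $\pm th$ gives
$$
-\eta+\langle u_-,y\rangle\le\langle Fy,h\rangle\le\eta-\langle u_+,y\rangle,\qquad \eta=C(\sigma t^d+t^{-1}).
$$
It follows that $\|u_++u_-\|\le2\eta$. The polynomial $y\mapsto\langle Fy,h\rangle+\langle u_+,y\rangle$ is therefore bounded by $3\eta$ on the unit ball. Its nonlinear part is $\langle Hy,h\rangle$, which by (F1) is bounded there by $C\eta$. Taking $t=\sigma^{-1/(d+1)}$, or letting $t\to\infty$ if $\sigma=0$, we obtain $q(h)\le C\sigma^{1/(d+1)}$.

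For $0\le t\le1$ and $\|w\|\le1$, we have $b_{th}(h,h)=2\psi'(t)$, so $|b_{th}(h,w)|\le C\sqrt\sigma$ by (4). Moreover,
$$
\langle H'(th)h,w\rangle=b_{th}(h,w)-b_0(h,w)-\langle H'(th)w,h\rangle.
$$
By (F1), the last term is at most $Cq(h)$ in absolute value. Integration over $t$ gives $\|Hh\|\le C(\sqrt\sigma+q(h))$, which proves (i).

(ii) If $\sigma(h)=0$, then $\psi\equiv0$, and (i) applied to a small multiple of $h$ gives $q(h)=0$. Conversely, let $q(h)=0$. Then $\langle Hy,h\rangle=0$ for all $y$, so $\sigma(h)=0$ and $b_y(h,h)=0$. Hence $b_y(h,w)=0$, that is, $\langle F'(y)h,w\rangle=-\langle Aw,h\rangle$ for all $y,w$. Thus $F'(y)h$ is independent of $y$ and equals $Ah$. $\square$

**Lemma 2.** *Let $Q\subset\mathbf R^n$ be a polytope, and let $h_1,\dots,h_N$ be polynomials of degree at most $d$ that are convex on $Q$. Suppose that $Z=\{x\in Q:h_j(x)\le0\ \forall j\}$ is nonempty. Let $\nu$ be the dimension of the span of the $h_j|_Q$ modulo affine functions, and let $s$ be an integer with $s\ge\min\{\dim Q-\dim Z,\nu\}$. Then*
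$$
\operatorname{dist}(x,Z)\le C\eta^{1/d^s}
$$
*whenever $\eta>0$, $x\in Q$ and $h_j(x)\le\eta$ for all $j$.*

*Proof.* We may assume $\eta\le1$. We use induction on $\dim Q+N$, the case $N=0$ being trivial.

If some $h_j$ is affine on $Q$, replace $Q$ by $Q\cap\{h_j\le0\}$ and delete $h_j$. By (F2), $x$ is within $C\eta$ of the new polytope. Neither $\dim Q$ nor $\nu$ increases, so induction applies.

If some $z\in Q$ satisfies $h_j(z)\le-\gamma<0$ for all $j$, then $(\gamma x+\eta z)/(\gamma+\eta)\in Z$, and we are done.

In the remaining case, separation of convex sets yields a convex combination $h$ of the $h_j$ with $h\ge0$ on $Q$. The $h_j$ are convex and none is affine on $Q$, so $h$ is not affine on $Q$. The set $Q'=\{x\in Q:h(x)=0\}$ is convex and contains $Z$. Being a polynomial, $h$ vanishes on the affine hull $E$ of $Q'$. Thus $Q'=Q\cap E$ is a polytope, and passing from $Q$ to $Q'$ lowers both $\dim Q$ and $\nu$. We claim that
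$$
\operatorname{dist}(x,Q')^d\le Ch(x)\qquad(x\in Q).\tag{5}
$$

Let $E$ be the common zero set of affine functions $l_1,\dots,l_p$. Cut $Q$ into finitely many polytopes on each of which no $l_i$ changes sign. On one such piece, $l=\sum|l_i|$ is affine. Let $Q_1$ be the convex hull of those vertices of the piece at which $l>0$. It is compact and disjoint from $Q'$, so $h\ge c$ on $Q_1$.

A point $x\notin Q'$ of the piece has the form $(1-t)x_0+tx_1$, with $x_0\in Q'$, $x_1\in Q_1$ and $0<t\le1$. By convexity, $0\le h\le h(x)$ on $[x_0,x]$. Hence (F1) gives $c\le h(x_1)\le Ct^{-d}h(x)$. Since $\operatorname{dist}(x,Q')\le t\operatorname{diam}Q$, this proves (5).

The given point is therefore within $C\eta^{1/d}$ of a point of $Q'$, at which every $h_j$ is at most $C\eta^{1/d}$. Induction with $Q'$ and $s-1$ completes the proof. $\square$

**Lemma 3.** *Let $(B_\epsilon)_{0<\epsilon\le1}$ be a semialgebraic family of compact convex subsets of $\mathbf R^n$, nondecreasing in $\epsilon$. Suppose that each $B_\epsilon$ contains $0$ and spans $\mathbf R^n$. Then there are a basis $e_1,\dots,e_n$ and rational numbers $0\le v_1\le\dots\le v_n$ with the following property. If $\Delta_\epsilon$ is the linear map with $\Delta_\epsilon e_i=\epsilon^{v_i}e_i$, then $\Delta_\epsilon^{-1}B_\epsilon$ converges in the Hausdorff metric, as $\epsilon\to0$, to a compact convex set $D$ with nonempty interior.*

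*Proof.* For a linear functional $\xi\ne0$, (F4) gives $\max_{B_\epsilon}|\xi|\sim c\,\epsilon^{v(\xi)}$ with a rational $v(\xi)\ge0$. Put $v(0)=\infty$. The sets $\{\xi:v(\xi)\ge a\}$ form a chain of subspaces. Choose a basis $\xi_1,\dots,\xi_n$ adapted to this chain, ordered so that the numbers $v_i=v(\xi_i)$ are nondecreasing. Then
$$
v\Big(\sum c_i\xi_i\Big)=\min\{v_i:c_i\ne0\}.\tag{6}
$$
Let $(e_i)$ be the dual basis. The sets $D_\epsilon=\Delta_\epsilon^{-1}B_\epsilon$ are uniformly bounded, and their support functions converge pointwise by (F4). Hence they converge to a compact convex set $D\ni0$. From $B_{t\epsilon}\subset B_\epsilon$ we obtain $\Delta_tD\subset D$ for $0<t\le1$.

Suppose that a nonzero functional $\sum c_i\xi_i$ vanishes on $D$. Then so does $\sum c_it^{v_i}\xi_i$ for every $t\in(0,1]$, and hence so does each partial sum $\xi=\sum_{v_i=a}c_i\xi_i$. Choose $a$ for which $\xi\ne0$. By (6), $\max_{D_\epsilon}|\xi|=\epsilon^{-a}\max_{B_\epsilon}|\xi|$ has a positive limit, a contradiction. Thus $D$ spans $\mathbf R^n$ and has nonempty interior. $\square$

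## 3. Well-Posedness in Banach Spaces

In this section we derive continuous dependence from existence and uniqueness. No compactness or coercivity is assumed.

**Theorem 1.** *Let $X$ be a real Banach space, $K\subset X$ a polyhedron, and $F$ a continuous polynomial of degree at most $d$ that is monotone on $X$. Suppose that $\mathrm{VI}(F,K)$ has a unique solution $x^*$ and that $\mathrm{VI}(F-f,K)$ is solvable for all $f$ near $0$ in $X^*$. Then $\mathrm{VI}(F,K)$ is strongly Hadamard well-posed. For small $\epsilon$ and $\|f\|$,*
$$
\|x-x^*\|\le C\epsilon^{1/(d+1)}\quad(x\in\Omega(\epsilon)),\qquad \|x_f-x^*\|\le C\|f\|^{1/d},\tag{7}
$$
*where $x_f$ is any solution of $\mathrm{VI}(F-f,K)$.*

*If $X$ is reflexive, the solvability assumption is also necessary for strong Hadamard well-posedness.*

*Proof.* Translate so that $x^*=0$, and use the notation of Lemma 1. Write $K=\{x:\langle a_i,x\rangle\ge\beta_i,\ 1\le i\le m\}$, and put
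$$
X_0=\bigcap_i\ker a_i,\qquad T=\{w:\langle a_i,w\rangle\ge0\text{ whenever }\beta_i=0\}.
$$
Then $K\subset T$, and $K$ contains all sufficiently short vectors of $T$. The functional $F0$ is nonnegative on $T$ and vanishes on $X_0$.

*Step 1.* If $y$ solves $\mathrm{VI}(F-f,K)$, then $Fy-f$ vanishes on $X_0$. By (3) and (F1),
$$
|\langle f,h\rangle|=|\langle Ay,h\rangle+\langle Hy,h\rangle|\le C_f\,(q(h)+\|Ah\|)\qquad(h\in X_0).
$$
This holds for every small $f$, so the set $\{h\in X_0:q(h)+\|Ah\|\le1\}$ is weakly bounded. The uniform boundedness principle gives
$$
\|h\|\le C(q(h)+\|Ah\|)\qquad(h\in X_0).\tag{8}
$$
Uniqueness has not been used so far.

*Step 2.* We claim that $\|z\|\le C\delta$ whenever $\delta>0$, $z\in K$, $\|z\|\le1$, and
$$
\langle Fz,z\rangle\le\delta^{d+1},\qquad \langle Fz,w\rangle\ge-\delta\|w\|\quad\forall w\in T.\tag{9}
$$
Otherwise there are such pairs $(z_k,\delta_k)$ with $\delta_k/\|z_k\|\to0$. Put $h_k=z_k/\|z_k\|$ and $T_0=T\cap\ker F0$. Both terms on the right of $\langle Fz_k,z_k\rangle=\sigma(z_k)+\langle F0,z_k\rangle$ are nonnegative. Lemma 1(i) and (9) therefore yield
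$$
q(h_k)\to0,\qquad\langle F0,h_k\rangle\to0,\qquad\langle Ah_k,w\rangle\ge-o(1)\|w\|\ \text{ uniformly for }w\in T_0.
$$

Since $X_0\subset T_0$, the restrictions of $Ah_k$ to $X_0$ tend to zero in norm. Write $X=X_0\oplus Y$ with $\dim Y<\infty$. Along a subsequence, the $Y$-components of $h_k$ and the restrictions of $Ah_k$ to $Y$ converge. Then $Ah_k$ converges in $X^*$, and (8) shows that the $X_0$-components of $h_k$ form a Cauchy sequence.

Thus $h_k\to h$, where $\|h\|=1$, $h\in T_0$, $q(h)=0$, and $Ah\ge0$ on $T_0$. By Farkas' lemma, $Ah+\beta F0\ge0$ on $T$ for some real $\beta$. For small $t>0$ we have $th\in K$, and Lemma 1(ii) gives
$$
F(th)=(1-t\beta)F0+t(Ah+\beta F0).
$$
This functional is nonnegative on $K$ and vanishes at $th$. Hence $th$ is a second solution, a contradiction.

*Step 3.* Let $x\in\Omega(\epsilon)$. Choose $\bar x\in K$ with $\|x-\bar x\|\le2\epsilon$, and put $M=\max\{1,\|\bar x\|\}$ and $z=\bar x/(2M)$. For $y\in K$ with $\|y\|\le1$, monotonicity gives $\langle Fy,\bar x-y\rangle\le CM\epsilon$, while $\langle Fy,-y\rangle\le0$ by (2). Taking convex combinations, we get
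$$
\langle Fy,2z-y\rangle\le C\epsilon,\qquad\langle Fy,z-y\rangle\le C\epsilon.
$$
The first inequality with $y=z$ gives $\langle Fz,z\rangle\le C\epsilon$. For a unit vector $w\in T$ and small $\epsilon$, the point $y=z+\sqrt\epsilon\,w$ lies in $K$. The second inequality and the Lipschitz continuity of $F$ on the unit ball then give $\langle Fz,w\rangle\ge-C\sqrt\epsilon$.

By Step 2, $\|z\|\le C\epsilon^{1/(d+1)}$. For small $\epsilon$ this forces $M=1$, and the first estimate in (7) follows.

*Step 4.* We have $x_f\in\Omega(\|f\|)$, so $x_f$ is small and every $w\in T$ is a feasible direction at $x_f$. Thus $x_f$ satisfies (9) with
$$
\delta=\max\{\|f\|,(\|f\|\|x_f\|)^{1/(d+1)}\}.
$$
The inequality $\|x_f\|\le C\delta$ gives the second estimate in (7).

Finally, suppose that $X$ is reflexive and the problem is strongly Hadamard well-posed. Let $N_K$ be the normal cone operator of $K$. The maximal monotone operator $(F+N_K)^{-1}$ is locally bounded at $0$. By Rockafellar's theorem [20], a maximal monotone operator on a reflexive space is not locally bounded at any boundary point of its domain. Hence $0$ is interior to the range of $F+N_K$. $\square$

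**Corollary 1.** *Let $F$ be a continuous monotone polynomial of degree at most $d$ from a real Banach space $X$ onto $X^*$. Then $F$ is a homeomorphism, and $F^{-1}$ is pointwise Hölder continuous of order $1/d$ at every point.*

*Proof.* Fix a point of $X$ and translate so that it is $0$ and $F0=0$. Step 1, with $K=X$, gives (8) on $X$. If $Fh=0$, then $\sigma(h)=0$. Lemma 1(ii) gives $q(h)=0$ and $Ah=0$, so $h=0$. Theorem 1 now applies. $\square$

*Example 1.* Let $Bx=(x_j/j)_j$ on $\ell^2$, and let $u_j$ be the standard unit vectors.

(a) Let $F=B$ and let $K$ be the unit ball. The problem is uniquely solvable for every right-hand side, and $S=\{0\}$. However, $\langle Bu_j,u_j-y\rangle\le2/j$ for all $y\in K$. This contradicts [4, Theorem 4] and shows that polyhedrality cannot be dropped from Theorem 1.

(b) Monotonicity on $K$ alone is not enough. On $K=\ell^2\times[0,\infty)$, the quadratic map
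$$
F(x,t)=(Bx+2tx,\ t+1-\|x\|^2)
$$
is strictly monotone. For a right-hand side $(f,\beta)$, the solution is obtained by minimizing
$$
\tfrac12\langle Bx,x\rangle-\langle f,x\rangle+\tfrac12(\|x\|^2-1+\beta)_+^2
$$
and setting $t=(\|x\|^2-1+\beta)_+$. Here $S=\{(0,0)\}$, but $(u_j,0)$ is the solution for $(u_j/j,0)$.

(c) Smoothness cannot replace polynomiality. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,1]$ and positive on $(1,\infty)$. Then $Fx=Bx+\chi(\|x\|^2)x$ is the gradient of a strictly convex function of superlinear growth, and hence a monotone bijection of $\ell^2$. Nevertheless $Fu_j\to F0$.

## 4. Metric Estimates and Optimal Exponents

From now on $X=\mathbf R^n$, the closed convex set $K$ is semialgebraic, and $F$ is only assumed to be monotone on $K$. We suppose that $S\ne\emptyset$ and translate so that $0\in S$. The *natural residual* is
$$
r(x)=\|x-\Pi_K(x-Fx)\|,
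$$
where $\Pi_K$ is the Euclidean projection. For $R\ge1$, rational $\kappa\in[0,1/2]$ and $0<\epsilon\le1$, define
$$
B_\epsilon=\{x\in K:\|x\|\le R\epsilon^\kappa,\ \ \langle Fy,x-y\rangle\le\epsilon+\epsilon^{1-\kappa}\|y\|\ \ \forall y\in K\}.\tag{10}
$$
We call $(R,\kappa)$ *admissible* if $\kappa=0$ or $S=\{0\}$.

**Lemma 4.** *Let $\theta\ge2$. Suppose that, for every admissible pair,*
$$
\sup_{x\in B_\epsilon}\operatorname{dist}(x,S)=O(\epsilon^{1/\theta}).\tag{11}
$$
*Then the following estimates hold for $x$ in any bounded set:*

(a) *$\operatorname{dist}(x,S)\le C\epsilon^{1/\theta}$ if $x\in\Omega(\epsilon)$;*

(b) *$\operatorname{dist}(x,S)\le Cr(x)^{1/\theta}$;*

(c) *$\operatorname{dist}(x,S)\le Cr(x)^{1/(\theta-1)}$ if $S$ is a singleton.*

*Proof.* Only small values of $\epsilon$ and $r(x)$ need to be considered.

(a) The point $\bar x=\Pi_Kx$ is within $\epsilon$ of $x$, and
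$$
\langle Fy,\bar x-y\rangle\le\langle F\bar x,\bar x-y\rangle\le C\epsilon(1+\|y\|)\qquad(y\in K).
$$
Thus $\bar x\in B_{C\epsilon}$, with $\kappa=0$ and a suitable $R$.

(b) The point $z=\Pi_K(x-Fx)$ solves $\mathrm{VI}(F-f,K)$ for $f=Fz-Fx+x-z$, and
$$
\|x-z\|=r(x),\qquad\|f\|\le Cr(x).\tag{12}
$$
Since $z\in\Omega(\|f\|)$, part (a) applies.

(c) We may assume $K\ne\{0\}$. For small $t>0$, let $\mu(t)$ be the infimum of $\|f\|$ over all $f$ for which $\mathrm{VI}(F-f,K)$ has a solution of norm $t$. This function is semialgebraic.

Fix a rational $\kappa\in(0,1/\theta)$. If $\mu(t)<t^{1/\kappa-1}$, then some $z\in K$ of norm $t$ satisfies
$$
\langle Fy,z-y\rangle\le t^{1/\kappa-1}(t+\|y\|)\qquad(y\in K).
$$
Hence $z\in B_\epsilon$ for $\epsilon=t^{1/\kappa}$ and $R=1$. Now (11) gives $t\le Ct^{1/(\kappa\theta)}$, which is false for small $t$.

By (F4), $\mu(t)\sim ct^v$, where $v\le1/\kappa-1$ for every such $\kappa$. Therefore $v\le\theta-1$. The point $z$ in (12) is small by (b), so $\|z\|^{\theta-1}\le C\|f\|$. This proves (c). $\square$

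In proving (11), we may replace $\mathbf R^n$ by the span of $K$, restricting $F$ to it and projecting its values onto it. This changes neither $S$ nor $B_\epsilon$, and the values of $\theta$ used below are nondecreasing in $n$. The case $K=\{0\}$ is trivial. We therefore assume that $K$ spans $\mathbf R^n$, with $n\ge1$, whenever we verify (11).

The sets (10) are compact, convex and nondecreasing in $\epsilon$, and they form a semialgebraic family. For $x,y\in K$ with $\|x\|\le1$,
$$
\langle Fy,x-y\rangle\le\langle Fx-F0,x-y\rangle+\langle F0,x\rangle\le C\|x\|(1+\|y\|).
$$
Thus $B_\epsilon$ contains a neighborhood of $0$ in $K$, and Lemma 3 applies. With its notation, put $V_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $v_{n+1}=\infty$. For small $\epsilon$,
$$
\operatorname{dist}(x,V_k)\le C\epsilon^{v_{k+1}}\qquad(x\in B_\epsilon,\ 0\le k\le n).\tag{13}
$$

In the basis $(e_i)$, give the monomial $x^\alpha$ the weight $\sum\alpha_iv_i$. For a polynomial $\pi\ne0$, let $\operatorname{ord}\pi$ be the least weight of its monomials. Its *initial form* is the sum of its terms of that weight, and it equals $\lim_{\epsilon\to0}\epsilon^{-\operatorname{ord}\pi}\pi\circ\Delta_\epsilon$. We put $\operatorname{ord}0=\infty$. For $k\ge1$,
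$$
\deg\pi\le d\ \text{ and }\ \pi|_{V_k}\ne0\quad\Longrightarrow\quad\operatorname{ord}\pi\le dv_k.\tag{14}
$$
Finally, write $\lambda_w(x)=\langle Fx,w\rangle$, and call a subspace $V$ *flat* if $\langle Fy,z\rangle=0$ for all $y,z\in V$.

**Lemma 5.** *The following statements hold:*

(i) *$\operatorname{ord}\lambda_{e_i}\ge1-v_i$ for every $i$;*

(ii) *$V_k$ is flat if $k=0$ or $v_k<1/(d+1)$;*

(iii) *if $V$ is flat and $F$ is monotone on a convex set $U$, then $\lambda_w$ is concave on $U\cap V$ for every $w\in U$.*

*Proof.* (i) Let $u\in\operatorname{int}D$. For some $\rho>0$ and all small $\epsilon$, the points $y=\Delta_\epsilon u$ and $x=\Delta_\epsilon(u\pm\rho e_i)$ lie in $B_\epsilon$. Substitution in (10) gives
$$
\rho\,\epsilon^{v_i}|\lambda_{e_i}(\Delta_\epsilon u)|\le(1+R)\epsilon.
$$
If $\lambda_{e_i}\neq0$, choose $u$ at which its initial form does not vanish, and let $\epsilon\to0$.

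(ii) If $i\le k$ and $\lambda_{e_i}|_{V_k}\ne0$, then (i) and (14) give $1\le v_i+dv_k\le(d+1)v_k$.

(iii) Let $y_0,y_1\in U\cap V$, $y=(1-t)y_0+ty_1$ and $z=y+\tau(w-y)$, where $t,\tau\in(0,1)$. Monotonicity and flatness give
$$
\langle Fz,z-y_j\rangle\ge\langle Fy_j,z-y_j\rangle=\tau\lambda_w(y_j)\qquad(j=0,1).
$$
Hence $\langle Fz,w-y\rangle\ge(1-t)\lambda_w(y_0)+t\lambda_w(y_1)$. As $\tau\to0$, the left side tends to $\lambda_w(y)$. $\square$

**Theorem 2.** *Let $K\subset\mathbf R^n$ be a polyhedron defined by $m$ inequalities and any number of equations. Let $F$ be a polynomial of degree at most $d$ that is monotone on $K$, and suppose that $S\ne\emptyset$.*

(i) *Estimates* (a)–(c) *of Lemma 4 hold on bounded sets with*
$$
\theta=\min\{\Theta(n-\dim S),\ (d+1)d^m\}\le\Theta(n).
$$
*They hold with $\theta=d+1$ if $F$ is also monotone on a neighborhood of one solution.*

(ii) *On bounded sets, $\operatorname{dist}(x,S)\le Cr(x)^{1/(\Theta(n)-1)}$, whether or not the solution is unique.*

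(iii) *If $F$ is monotone on $\mathbf R^n$, then $\operatorname{dist}(x,S)\le Cr(x)^{1/d}$ on bounded sets.*

*Proof.* (i) We verify (11). Put $\ell=\dim S$, and choose $w_1,\dots,w_N\in K$ that generate the polyhedral cone generated by $K$.

*Step 1.* Let $x\in B_\epsilon$, and test (10) with $y=x+\sqrt\epsilon\,(w_j-x)$. Since $\kappa\le1/2$, we have $\|y\|\le C\epsilon^\kappa$, and so $\langle Fy,x-w_j\rangle\le C\sqrt\epsilon$. Also $\|Fy-Fx\|\le C\sqrt\epsilon$, and $\langle Fx,x\rangle\ge0$ by (2). Therefore
$$
\lambda_{w_j}(x)\ge-C\sqrt\epsilon\qquad(x\in B_\epsilon).\tag{15}
$$

*Step 2.* Suppose that $V_k$ is flat and $v_{k+1}>0$. Then $S\subset V_k$. This is trivial if $S=\{0\}$. Otherwise $\kappa=0$, so every solution of norm at most $R$ lies in all the sets $B_\epsilon$, and we use (13) and the convexity of $S$. By flatness,
$$
S=\{y\in K\cap V_k:\lambda_{w_j}(y)\ge0\ \ \forall j\}.\tag{16}
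$$
By Lemma 5(iii), this is a convex system.

Let $Q$ be the intersection of $K\cap V_k$ with a large cube centered at $0$. Let $\nu_k$ be the rank of the linear map that sends $w\in\mathbf R^n$ to $\lambda_w|_Q$ modulo affine functions. Its kernel contains $V_k$. It also contains the lineality space of $K$, because for $w$ in that space both $\lambda_w$ and $\lambda_{-w}$ are concave on $Q$. Thus
$$
\nu_k\le\min\{n-k,m\}.\tag{17}
$$

Put $a=\min\{v_{k+1},1/2\}$. By (13) and (F2), each $x\in B_\epsilon$ is within $C\epsilon^a$ of some $x'\in Q$. By (15), $\lambda_{w_j}(x')\ge-C\epsilon^a$. Since $\dim(S\cap Q)=\ell$, Lemma 2 applied to (16) gives
$$
\operatorname{dist}(x,S)\le C\epsilon^{a/d^s},\qquad s=\min\{k-\ell,\nu_k\}.\tag{18}
$$

*Step 3.* Now let $k$ be the number of weights smaller than $1/(d+1)$. By Lemma 5(ii), Step 2 applies with $a\ge1/(d+1)$. Hence (11) holds with $\theta=(d+1)d^s$, and $s\le m$ by (17).

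Suppose that $F$ is monotone on a ball about a solution, and take that solution as the origin. Lemma 5(iii), applied to this ball and to $\pm w$, shows that every $\lambda_w$ is affine near $0$ in $V_k$, and hence on $V_k$. In this case $s=0$.

It remains to obtain $\theta=\Theta(n-\ell)$. By (17),
$$
2s\le(k-\ell)+(n-k)=n-\ell.
$$
If $2s<n-\ell$, then $(d+1)d^s=\Theta(2s+1)\le\Theta(n-\ell)$, as required. Otherwise
$$
s=k-\ell=\nu_k=n-k,
$$
and we must obtain $\theta=2d^s$. If $v_{k+1}\ge1/2$, this is (18).

If $v_{k+1}<1/2$, then $k<n$ and $s\ge1$. Since $\nu_k=n-k$, the kernel considered in Step 2 is exactly $V_k$. In particular, $\lambda_{e_{k+1}}|_{V_k}\ne0$. By (14) and Lemma 5(i),
$$
dv_k\ge1-v_{k+1}>\tfrac12.
$$
We may therefore apply Step 2 to the flat subspace $V_{k-1}$. There $a\ge1/(2d)$, and the integer in (18) is at most $k-1-\ell=s-1$. This gives $\theta=2d\cdot d^{s-1}=2d^s$ and proves (i).

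(ii) For $d=1$, apply (F3) to $F+N_K$ and use (12). Let $d\ge2$. If $S$ is a singleton, use estimate (c). Otherwise use estimate (b), noting that $\Theta(n-\ell)\le\Theta(n-1)\le\Theta(n)-1$.

(iii) We work in the original space and use the notation of Lemma 1. Put $L=\ker q$. Since $\sigma=0$ on $S$, we have $S\subset L$. Moreover, $H$ is invariant under translations by $L$ and vanishes on $L$. Hence $S$ is the zero set of the map
$$
M(z)=\big(F0+Az+N_K(z)\big)\times\{\Pi_{L^\perp}z\},
$$
whose graph is a finite union of polyhedra.

Let $r(x)$ be small, and take $z,f$ as in (12). Put $\bar z=\Pi_Sz$ and $h=z-\bar z$; by (i), $h$ is small. Lemma 1(ii) gives
$$
\sigma(h)=\langle Fz-F\bar z,h\rangle\le\|f\|\|h\|.
$$
Also $q(z)=q(h)$, $Hz=Hh$, and $\|\Pi_{L^\perp}z\|\le Cq(z)$. Since $(f-Hz,\Pi_{L^\perp}z)\in M(z)$, Lemma 1(i) and (F3) yield
$$
\|h\|\le C\big(\|f\|+(\|f\|\|h\|)^{1/(d+1)}\big).
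$$
Thus $\|h\|\le C\|f\|^{1/d}$, and (iii) follows from (12). $\square$

We next allow curved constraints.

**Theorem 3.** *Let $K=\{x\in P:g_j(x)\le0,\ 1\le j\le p\}$, where $P\subset\mathbf R^n$ is a polyhedron and the $g_j$ are polynomials of degree at most $d$ that are convex on $P$. Assume that some $z_0\in P$ satisfies $g_j(z_0)<0$ for all $j$. Let $F$ be a polynomial of degree at most $d$ that is monotone on $K$, and suppose that $\mathrm{VI}(F,K)$ has a unique solution. Then estimates* (a) *and* (c) *of Lemma 4 hold on bounded sets with $\theta=(d+1)d^{n-1}$.*

*Proof.* We again verify (11), with $S=\{0\}$. Let $T$ consist of the feasible directions $w$ of $P$ at $0$ such that $\langle\nabla g_j(0),w\rangle\le0$ whenever $g_j(0)=0$. This is a polyhedral cone containing $K$. Let $w_1,\dots,w_N$ generate it.

Fix a generator $w$ and put $\tau=\sqrt\epsilon$. For small $\epsilon$, we have $\tau w\in P$ and $g_j(\tau w)\le C\tau^2$. A convex combination with $z_0$ gives a point $w'\in K$ with $w'=\tau w+O(\tau^2)$. If $x\in\frac12B_\epsilon$, then $x\in B_\epsilon$ and $y=x+\frac12w'\in K$. Testing (10) with this $y$ gives $\langle Fy,w'\rangle\ge-C\epsilon$, and hence $\lambda_w(x)\ge-C\sqrt\epsilon$.

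Let $\mathcal P$ be the finite family consisting of the $\lambda_{w_i}$, the $-g_j$, and affine functions whose nonnegativity defines $P$. Every $\pi\in\mathcal P$ has degree at most $d$, and
$$
\pi\ge-C\sqrt\epsilon\quad\text{on }\tfrac12B_\epsilon.\tag{19}
$$

We have $v_n\ge1/(d+1)$. Otherwise Lemma 5(ii) would give $F=0$ and $S=K$. We claim that, for $1\le k<n$,
$$
v_k\ge\min\Big\{\frac1{d+1},\ \frac{v_{k+1}}d,\ \frac1{2d}\Big\}.\tag{20}
$$
Suppose not. Then $V_k$ is flat. Consider any $\pi\in\mathcal P$ that does not vanish identically on $V_k$. By (14), $\operatorname{ord}\pi<\min\{v_{k+1},1/2\}$. Its initial form therefore involves only the first $k$ coordinates, and by (19) it is nonnegative on $\frac12\operatorname{int}D$.

Choose $u\in\frac12\operatorname{int}D$ with $u_1\ne0$ at which none of these initial forms vanishes. For small $\epsilon$, the nonzero point $y=\sum_{i\le k}\epsilon^{v_i}u_ie_i$ satisfies $\pi(y)\ge0$ for all $\pi\in\mathcal P$. Thus $y\in K$ and $Fy$ is nonnegative on $K$. Flatness gives $\langle Fy,y\rangle=0$, so $y\in S$, a contradiction.

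Downward induction in (20) gives $v_k\ge1/((d+1)d^{n-k})$. Now (13), with $k=0$, proves (11). $\square$

**Theorem 4.** *For all $n,d\ge1$, the exponents $1/\Theta(n)$ and $1/(\Theta(n)-1)$ in Theorem 2 cannot be increased, even for uniquely solvable problems on $K=\mathbf R^n_+$. The exponents in Theorem 3 cannot be increased either. For odd $d$, the same holds for the exponents $1/(d+1)$ and $1/d$ for operators that are monotone on $\mathbf R^n$.*

*Proof.* First let $n=2s+1$, with variables $z=(x_0,\dots,x_s,y_1,\dots,y_s)\in\mathbf R^n_+$. The function
$$
\mathcal L=\frac{x_0^{d+1}}{d+1}+\sum_{i=1}^sy_i(x_i^d-x_{i-1})
$$
is convex in $x$ and concave in $y$ on the orthant. Hence $F=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is monotone there. With $y_{s+1}=0$, its components are
$$
F_{x_0}=x_0^d-y_1,\qquad F_{x_i}=dy_ix_i^{d-1}-y_{i+1},\qquad F_{y_i}=x_{i-1}-x_i^d\qquad(1\le i\le s).
$$
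For $n=2s$, delete $x_0$ and $F_{x_0}$, and put $F_{y_1}=y_1-x_1^d$. This amounts to replacing the terms of $\mathcal L$ that contain $x_0$ by $-y_1^2/2$, so $F$ is again monotone on the orthant.

A solution satisfies $Fz\ge0$ and $\langle Fz,z\rangle=0$. In the odd case,
$$
\langle Fz,z\rangle=x_0^{d+1}+(d-1)\sum_{i=1}^sy_ix_i^d,
$$
and in the even case $y_1^2$ takes the place of $x_0^{d+1}$. Thus $x_0=0$ or $y_1=0$, respectively. The inequalities $Fz\ge0$ then force the remaining variables to vanish successively. Hence $S=\{0\}$.

For $0<t<1$, define $z_t$ by
$$
x_i=t^{d^{s-i}},\qquad y_1=\begin{cases}x_0^d,&n\text{ odd},\\x_1^d,&n\text{ even},\end{cases}\qquad y_{i+1}=dy_ix_i^{d-1}\quad(1\le i<s).\tag{21}
$$
When $s=0$ there are no variables $y_i$. All components of $Fz_t$ vanish except
$$
F_{x_s}(z_t)=d^st^{\Theta(n)-1}.
$$
Consequently $z_t\to0$ as $t\to0$, and
$$
\|z_t\|\ge t,\qquad r(z_t)\le d^st^{\Theta(n)-1},\qquad z_t\in\Omega\big(d^st^{\Theta(n)}\big).
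$$
This proves the first assertion.

For Theorem 3, put $s=n-1$ and $\theta=(d+1)d^s$. Take $P=\mathbf R^n_+$, $g_i=x_i^d-x_{i-1}$ for $1\le i\le s$, and $Fx=(x_0^d,0,\dots,0)$. The point with coordinates $x_i=2^{-i}$ is a Slater point, and $S=\{0\}$. Define $x$ and $y$ by the odd case of (21). Then $x\in\Omega(t^\theta)$, every $g_i$ vanishes at $x$, and
$$
r(x)\le\Big\|Fx+\sum_iy_i\nabla g_i(x)\Big\|=d^st^{\theta-1}.
$$
Since $\|x\|\ge t$, neither exponent can be increased.

For the last assertion, take $K=\mathbf R^n_+$ and $Fx=(x_1^d,x_2,\dots,x_n)$. The point $(t,0,\dots,0)$ lies in $\Omega(t^{d+1})$ and has residual at most $t^d$. $\square$

*Remark 1.* Unlike the estimates in [8, 9], Theorem 2 requires monotonicity. In return it gives the exact worst-case exponents. For $d=1$ they are the classical values $1/2$ and $1$ of [5, 6]. For quadratic problems in dimensions $1,2,3,4,5$, the optimal residual exponents are $1/2,\,1/3,\,1/5,\,1/7,\,1/11$.

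## 5. Concluding Remarks

Over a polyhedron, the reciprocal of the optimal exponent grows like $d^{n/2}$, whereas it grows like $d^n$ for curved constraints. The reason is visible in (17) and (18): each loss of a factor $d$ uses up one dimension inside the flat subspace and another outside it. These losses disappear when monotonicity extends to a neighborhood of a single solution.

Two classes of mixed variational inequalities reduce to the problems treated here. A convex polynomial term $\phi$ of degree at most $d+1$ is absorbed by replacing $F$ with $F+\phi'$. If $\phi$ is a maximum of finitely many continuous affine functions, one passes to the operator $(x,t)\mapsto(Fx,1)$ on $\{(x,t):x\in K,\ t\ge\phi(x)\}$.

We have not estimated the constants $C$, and we do not claim that the dimension-free bound $(d+1)d^m$ is optimal for each $m$. In infinite dimensions, Example 1(b) shows that monotonicity on $K$ alone gives no such bound, even when $m=1$.
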